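\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\law}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The complexity of robust distortion riskmetrics under multivariate symmetry, unimodality, and Wasserstein constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
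\maketitle

\begin{abstract}
We consider the worst-case distortion riskmetric of a portfolio whose vector of losses is centrally symmetric, has prescribed mean and covariance, and lies in a Euclidean $2$-Wasserstein ball around a finitely supported reference distribution. The dimension is arbitrary. For concave piecewise linear distortions, including that of Expected Shortfall, we give an exact semidefinite reformulation of polynomial size. When unimodality in the sense of Olshen and Savage is added, we give semidefinite upper bounds whose relative error at level $k$ is $O(k^{-2})$ for strictly feasible budgets. We then treat all distortions of bounded variation under a standard integrability condition, including that of Value-at-Risk, with a normalized tolerance $\eta$ on both the budget and the value. For each fixed distortion and tolerance, the problem is solvable in time polynomial in the input length. The degree of the polynomial is bounded by an absolute constant under symmetry, and is $O(\eta^{-1/2})$ under symmetry and unimodality. Assuming the Gap Exponential Time Hypothesis, the order $\eta^{-1/2}$ is optimal for each fixed unimodality index. For the usual tail risk measures at levels above $5/6$, it remains optimal for budgets well above the feasibility threshold.
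\end{abstract}

\section{Introduction}\label{sec:intro}

The risk of a portfolio depends on the joint distribution of its losses, which is rarely known. Given weights $w\in\R^d$ and a set $\mathcal M$ of plausible distributions for the loss vector $X$, a robust assessment reports
\begin{equation}\label{eq:intro}
\sup_{\law(X)\in\mathcal M}\rho_g(w^\top X),
\end{equation}
and robust portfolio selection minimizes this value over $w$. Here $\rho_g$ is a distortion riskmetric \citep{WWW20}, such as Value-at-Risk (VaR), Range Value-at-Risk (RVaR), Expected Shortfall (ES), or Gini deviation. Three kinds of information are commonly used to specify $\mathcal M$: moments, shape, and proximity to data.

For a single loss, all three can be combined. \citet{BPV24} treated moment and Wasserstein constraints, and \citet{LVXY25} allowed general distortions and unimodality. Our starting point is \citet{LZZ26}, who added symmetry. They solved the symmetric problem by a concave envelope and, for absolutely continuous distortions, the symmetric unimodal problem by a projection onto a fixed convex cone. Both methods use the isometry between distributions on $\R$ and their quantile functions. It has no multivariate counterpart, and applying the univariate formulas to $w^\top X$ loses information (Remark~\ref{rem:triangle}).

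In higher dimensions, these kinds of information have mostly been combined in pairs. Moment bounds for \eqref{eq:intro} are explicit \citep{EOO03,Li18}. Shape and moment constraints lead to conic programs through mixture representations; see \citet{Pop05}, \citet{VGK16}, \citet{VGM19}, and \citet{LJM19}. Wasserstein balls around empirical distributions lead to convex programs \citep{MEK18}, also with a second-moment constraint \citep{GK17}. Shape information has been combined with the Gelbrich distance, which depends only on two moments \citep{NSFK21}, and with optimal transport through order constraints on a fixed partition \citep{EM22}. See \citet{KSW25} for a survey and Table~\ref{tab:lit} for a comparison.

\begin{table}[htbp]
\centering\footnotesize
\caption{Constraints treated in the closest earlier studies.}\label{tab:lit}
\begin{tabular}{lccl}
\toprule
Reference & Moments & Wasserstein & Shape restriction\\
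\midrule
\citet{VGM19} & $\checkmark$ & $\times$ & multivariate unimodality\\
\citet{GK17} & $\checkmark$ & $\checkmark$ & none\\
\citet{BPV24} & $\checkmark$ & $\checkmark$ & none\\
\citet{LVXY25} & $\checkmark$ & $\checkmark$ & univariate unimodality\\
\citet{LZZ26} & $\checkmark$ & $\checkmark$ & univariate symmetry and unimodality\\
This paper & $\checkmark$ & $\checkmark$ & multivariate symmetry and unimodality\\
\bottomrule
\end{tabular}
\end{table}

We ask whether the two problems of \citet{LZZ26} can be solved for an arbitrary number of assets, and at what cost. The reference distribution has $N$ atoms, as when it is empirical. Our contributions are the following.

First, symmetry can be imposed exactly. For concave piecewise linear distortions, both \eqref{eq:intro} and the portfolio problem are semidefinite programs with $O(N^2)$ matrix inequalities of order $d+1$ (Theorem~\ref{th:sym}).

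Second, unimodality can be imposed to any accuracy. We replace the random scale in Khintchine's representation by a variable with $2k$ values, which agrees with it in convex order up to a factor $1-O(k^{-2})$. For the same distortions and strictly feasible budgets, this gives semidefinite bounds with relative error $O(k^{-2})$, uniformly over portfolios (Theorem~\ref{th:concave}). We also cover the whole regularity class $\mathcal G_2$ of \citet{LZZ26}, which contains nonmonotone and discontinuous distortions. Fix such a distortion and a tolerance $\eta$ on the budget and the value. An instance of length $L$ can then be solved in time $O(L^{C_0})$ under symmetry and $L^{O(1/\sqrt\eta)}$ under symmetry and unimodality, where $C_0$ is an absolute constant (Theorem~\ref{th:general}).

Third, the exponent $1/\sqrt\eta$ is of optimal order under the Gap Exponential Time Hypothesis (Gap-ETH), for every distortion in $\mathcal G_2$ and every fixed unimodality index (Theorem~\ref{th:lower}). For ES, RVaR and VaR at levels above $5/6$, this holds even for budgets well above the feasibility threshold. The closest hardness result we know is the NP-hardness of Wasserstein barycenters \citep{AB22}. That reduction loses a polynomial factor in accuracy, so it gives no lower bound at a fixed tolerance. We avoid this loss by constructing the reference distribution directly.

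Section~\ref{sec:form} formulates the problem. Sections~\ref{sec:sym} and~\ref{sec:uni} give the reformulations and algorithms, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:sym}--\ref{app:lower}.

\section{Problem formulation}\label{sec:form}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, $\law(X)$ for the distribution of $X$, and $[n]=\{1,\dots,n\}$. Throughout, $U$ is uniform on $(0,1)$ and $S$ is an independent fair sign. In a product of a scalar such as $T$ with a mixing variable $Z$ or $\zeta$, the two factors are independent. We set $\sup\varnothing=-\infty$ and $\sgn0=1$.

\subsection{Distortion riskmetrics}

For $g:[0,1]\to\R$ of bounded variation with $g(0)=0$ and a real random variable $\xi$, let
\[
\rho_g(\xi)=\int_{-\infty}^0\bigl[g(\PP(\xi>x))-g(1)\bigr]\,dx+\int_0^\infty g(\PP(\xi>x))\,dx .
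\]
Following \citet{LZZ26}, $\mathcal G_2$ consists of those $g$ that are continuous at $0$ and $1$ and whose concave and convex envelopes $g^*$, $g_*$ have square-integrable derivatives. These envelopes are absolutely continuous and agree with $g$ at $0$ and $1$. The class contains the distortions of VaR, RVaR, ES and Gini deviation. It is closed under $g\mapsto-g$, so results on $\mathcal G_2$ also cover best cases. For concave $g\in\mathcal G_2$, the rearrangement inequality gives
\begin{equation}\label{eq:HL}
\rho_g(\xi)=\max\{\E[\Gamma\xi]:\law(\Gamma)=\law(g'(U))\},
\end{equation}
where the maximum is over couplings.

\subsection{Modeling distributional uncertainty}

We use the multivariate unimodality of \citet{OS70}, which is the notion adopted by \citet{VGK16} and \citet{LJM19}.

\begin{definition}[Symmetric $\kappa$-unimodality]
For $\kappa\in\{1,2,\dots,\infty\}$, let $R=U^{1/\kappa}$ and $T=SR$, with $R=1$ if $\kappa=\infty$. A distribution on $\R^d$ is symmetric $\kappa$-unimodal about $\mu$ if it equals $\law(\mu+TZ)$ for some random vector $Z$.
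\end{definition}

The case $\kappa=\infty$ is central symmetry alone. The case $\kappa=d$ adds star unimodality, meaning that a density decreases along rays from $\mu$. For $\kappa=1$, every portfolio loss is symmetric and unimodal. When $d=1$, the cases $\kappa=\infty$ and $\kappa=1$ are the two classes of \citet{LZZ26}.

Fix a reference $F=\sum_{i=1}^Np_i\delta_{y_i}$ with $p_i>0$, a mean $\mu$, and a covariance matrix $\Sigma\succeq0$. Let $d_W$ be the $2$-Wasserstein distance for the Euclidean norm. The set $\mathcal M_\epsilon^\kappa(\mu,\Sigma)$ consists of the symmetric $\kappa$-unimodal distributions $G$ about $\mu$ with covariance $\Sigma$ and $d_W^2(G,F)\le\epsilon$. The feasibility threshold $\epsilon_0$ is the infimum of the budgets for which it is nonempty. Problem \eqref{eq:intro} has value $g(1)w^\top\mu+V(\epsilon)$, where
\[
V(\epsilon)=\sup\bigl\{\rho_g(w^\top(X-\mu)):\law(X)\in\mathcal M_\epsilon^\kappa(\mu,\Sigma)\bigr\}.
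\]
To study $V$, we replace $y_i$ by $y_i-\mu$ and take $\mu=0$. With $Y\sim F$, put
\[
m_\kappa=\E T^2\in[\tfrac13,1],\quad \Sigma_\kappa=\frac{\Sigma}{m_\kappa},\quad
\sigma_w^2=w^\top\Sigma w,\quad A_F=\tr\Sigma+\E|Y|^2,\quad D_\epsilon=\frac{A_F-\epsilon}2 .
\]
Let $C(X)$ be the maximum of $\E\langle X,Y\rangle$ over couplings. Expanding the squared distance gives
\begin{equation}\label{eq:V}
V(\epsilon)=\sup\bigl\{\rho_g(Tw^\top Z):\E ZZ^\top=\Sigma_\kappa,\ C(TZ)\ge D_\epsilon\bigr\}.
\end{equation}
Since $C(TZ)\ge0$, only budgets $\epsilon\in[0,A_F]$ need to be considered.

\subsection{Accuracy and running time}

An instance consists of rational data $(F,\Sigma,w,\epsilon)$ in any dimension, and $L$ denotes its length in bits.

\begin{definition}[Accurate bound and exponent]\label{def:acc}
For $\eta\in(0,1)$, a number $v\in[-\infty,\infty)$ is an $\eta$-accurate bound if
\[
V(\epsilon)\le v\le V(\epsilon+\eta A_F)+\eta\sigma_w .
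\]
The exponent $\chi_{\kappa,g}(\eta)$ is the infimum of all $a\ge1$ such that some deterministic algorithm returns an $\eta$-accurate bound on every instance in time $O(L^a)$. The algorithm and the implied constant may depend on $\kappa$, $g$ and $\eta$.
\end{definition}

Such a bound never understates the risk. The factors $A_F$ and $\sigma_w$ make the tolerance independent of the units of measurement.

\section{Robust distortion riskmetrics under multivariate symmetry}\label{sec:sym}

In this section, $g\in\mathcal G_2$ is concave and piecewise linear, with slopes $\gamma_1,\dots,\gamma_m$ on intervals of lengths $r_1,\dots,r_m$. For ES, $m=2$.

\subsection{Scale variables with finitely many values}

Let $\widetilde T$ be symmetric, with values $t_1,\dots,t_n$ and probabilities $\pi_1,\dots,\pi_n$. A \emph{pattern} $s=((i_j,l_j))_{j\in[n]}\in([N]\times[m])^n$ assigns an atom of $F$ and a slope of $g$ to each value of $\widetilde T$. Define
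\[
a_s=\sum_j\pi_jt_jy_{i_j},\qquad c_s=\sum_j\pi_jt_j\gamma_{l_j}.
\]
Let $\mathcal K$ be the compact set of families $(\theta_s,z_s,P_s)_s$ satisfying
\begin{gather}
\begin{pmatrix}P_s&z_s\\ z_s^\top&\theta_s\end{pmatrix}\succeq0,\qquad
\sum_sP_s\preceq\Sigma_\kappa,\qquad
\sum_s\theta_s\sum_{j:\,i_j=i}\pi_j=p_i\quad(i\in[N]),\label{eq:K1}\\
\sum_s\theta_s\sum_{j:\,l_j=l}\pi_j=r_l\quad(l\in[m]).\label{eq:K2}
\end{gather}
Consider the semidefinite program
\begin{equation}\label{eq:primal}
\Phi_{\widetilde T}(D)=\max_{\mathcal K}\Bigl\{\sum_sc_sw^\top z_s:\sum_s\langle a_s,z_s\rangle\ge D\Bigr\}.
\end{equation}
It combines the mixture approach of \citet{Pop05} with the multimarginal formulation used for Wasserstein barycenters \citep{AC11}.

\begin{lemma}[Finite reformulation]\label{lem:finite}
For every $D\in\R$,
\[
\Phi_{\widetilde T}(D)=\sup\bigl\{\rho_g(\widetilde Tw^\top Z):\E ZZ^\top=\Sigma_\kappa,\ C(\widetilde TZ)\ge D\bigr\},
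\]
and the supremum is attained if it is finite. Moreover, $\Phi_{\widetilde T}(D)$ equals
\begin{equation}\label{eq:dual}
\begin{aligned}
\inf_{\lambda\ge0,\,\Lambda,\,\phi,\,\psi}\quad&\tr(\Lambda\Sigma_\kappa)+\sum_ip_i\phi_i+\sum_lr_l\psi_l-\lambda D\\
\text{subject to}\quad&\begin{pmatrix}\Lambda&\frac12(c_sw+\lambda a_s)\\ \frac12(c_sw+\lambda a_s)^\top&\sum_j\pi_j(\phi_{i_j}+\psi_{l_j})\end{pmatrix}\succeq0\quad\text{for all }s.
\end{aligned}
\end{equation}
\end{lemma}

\subsection{Exact bounds and portfolio selection}

Under symmetry alone, $T=S$ has two values, so Lemma~\ref{lem:finite} applies directly.

\begin{theorem}\label{th:sym}
Let $\kappa=\infty$, and let $g\in\mathcal G_2$ be concave with $m$ linear pieces. Then $V(\epsilon)=\Phi_S(D_\epsilon)$, where the $N^2m^2$ patterns $s=((i,l),(i',l'))$ have
\[
a_s=\frac{y_i-y_{i'}}2,\qquad c_s=\frac{\gamma_l-\gamma_{l'}}2 .
\]
The feasibility threshold is $\epsilon_0=A_F-2\max_{\mathcal K}\sum_s\langle a_s,z_s\rangle$, and a worst-case distribution exists for every $\epsilon\ge\epsilon_0$. Minimizing the worst-case risk over a polytope of portfolios is the single semidefinite program obtained from \eqref{eq:dual} by treating $w$ as a variable and adding $g(1)w^\top\mu$.
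\end{theorem}

The vectors $a_s$ play the role of the antisymmetric part of the reference quantile in \citet{LZZ26}. On the line, the atoms are paired in opposite order. In $\R^d$, the pairing is part of the optimization.

\begin{remark}[Projection loses information]\label{rem:triangle}
Let $F$ be uniform on the vertices of an equilateral triangle inscribed in the unit circle, and let $\Sigma=I/2$. If $w$ is parallel to a side, then $w^\top Y$ is symmetric and has the prescribed moments, so the univariate threshold is zero. In contrast, $|a_s|\le\sqrt3/2$ and $\sum_s|z_s|\le1$ give $\epsilon_0\ge2-\sqrt3$.
\end{remark}

\section{Robust distortion riskmetrics under multivariate symmetry and unimodality}\label{sec:uni}

\subsection{A two-sided comparison in convex order}

For $\kappa<\infty$ and $k\ge2$, define
\[
u_j=\frac{j^2}{j^2+(k-j)^2}\quad(j=0,\dots,k),\qquad \delta_k=\frac4{(\kappa+1)k^2}.
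\]
Let $R_k$ be the conditional mean of $R$ given the interval $(u_{j-1},u_j]$ that contains $U$, and set $T_k=SR_k$. We write $\le_{cx}$ for convex order.

\begin{lemma}\label{lem:sandwich}
We have $(1-\delta_k)T\le_{cx}T_k\le_{cx}T$. Consequently, for every square-integrable $Z$ and every concave $g\in\mathcal G_2$,
\begin{align*}
(1-\delta_k)\,C(TZ)&\le C(T_kZ)\le C(TZ),\\
(1-\delta_k)\,\rho_g(Tw^\top Z)&\le\rho_g(T_kw^\top Z)\le\rho_g(Tw^\top Z).
\end{align*}
\end{lemma}

The order $k^{-2}$ is the classical rate of polygonal approximation. The nonuniform nodes make the error multiplicative, so it depends on neither $F$, $Z$ nor $d$.

\subsection{Semidefinite bounds for concave distortions}

\begin{theorem}\label{th:concave}
Let $\kappa<\infty$, let $g\in\mathcal G_2$ be concave with $m$ linear pieces, and let $\epsilon\in[0,A_F]$. Set
\[
V_k(\epsilon)=\frac{\Phi_{T_k}((1-\delta_k)D_\epsilon)}{1-\delta_k},
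\]
which is given by a semidefinite program with $(Nm)^{2k}$ matrix inequalities of order $d+1$. Then
\begin{equation}\label{eq:c1}
V(\epsilon)\le V_k(\epsilon)\le\frac{V(\epsilon+\delta_kA_F)}{1-\delta_k}.
\end{equation}
If $\epsilon>\epsilon_0$, then, for every $w$,
\begin{equation}\label{eq:c2}
V(\epsilon)\le V_k(\epsilon)\le\frac1{1-\delta_k}\Bigl(1+\frac{\delta_kA_F}{\epsilon-\epsilon_0}\Bigr)V(\epsilon).
\end{equation}
\end{theorem}

Minimizing $g(1)w^\top\mu+V_k(\epsilon)$ over a polytope is again one semidefinite program, and \eqref{eq:c2} bounds the loss of optimality. Any other concave $g\in\mathcal G_2$ can be replaced by a linear interpolant $g_m$. By the Cauchy--Schwarz inequality, this changes $V$ by at most $\sigma_w\|g'-g_m'\|$.

\subsection{General distortions}

For a nonconcave $g$, the objective is no longer concave in the distribution. It depends, however, only on the scalar $w^\top Z$. We enumerate finitely many approximate distributions for this scalar and test each one by a convex program.

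\begin{theorem}\label{th:general}
There is an absolute constant $C_0$ such that, for every $g\in\mathcal G_2$ and $\eta\in(0,1)$,
\[
\chi_{\infty,g}(\eta)\le C_0,\qquad
\chi_{\kappa,g}(\eta)\le C_0\Bigl(1+\frac1{\sqrt{\kappa\eta}}\Bigr)\quad\text{for }\kappa<\infty .
\]
\end{theorem}

The algorithm uses a finite table that depends only on $(\kappa,g,\eta)$. This table may be very large, and we do not estimate its size. Theorems~\ref{th:sym} and~\ref{th:concave} need no table.

\section{Optimality of the approximation exponent}\label{sec:lower}

For a simple graph $H$ with $M$ edges and no isolated vertices, let $\iota(H)$ be the smallest fraction of monochromatic edges in a coloring with three colors. Deciding whether $\iota(H)=0$ is NP-complete \citep{GJS76}.

Gap-ETH \citep{Din16,MR17} asserts that, for some $c,\tau>0$, no algorithm running in time $O(2^{cn})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\tau n$ clauses. We need it only for deterministic algorithms. The standard reductions to coloring have linear size and preserve both satisfiability and a constant gap \citep{PY91,Pet94,BOT02}. Hence Gap-ETH implies that, for some $c_1>0$ and rational $\tau\in(0,1]$,
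\begin{equation}\label{eq:gapeth}
\text{no algorithm distinguishes }\iota(H)=0\text{ from }\iota(H)\ge\tau\text{ in time }O(2^{c_1M}).
\end{equation}

\begin{proposition}[Encoding a graph in the reference]\label{prop:red}
Let $\kappa<\infty$, let $k\in[2,2M]$ be even, and let $\tau\in(0,1]$ be rational. Put
\[
\Delta=\frac{\tau^2}{2\cdot10^7\kappa^2k^2}.
\]
From $H$ one can construct a symmetric reference $F$, a matrix $\Sigma$ and a budget $\epsilon_*$, with $A_F\le6$, such that:
\begin{enumerate}[(i)]
\item If $\iota(H)=0$, then $\mathcal M^\kappa_{\epsilon_*}(0,\Sigma)\ne\varnothing$.
\item If $\iota(H)\ge\tau$, then $d_W^2(G,F)\ge\epsilon_*+\Delta$ for every symmetric $\kappa$-unimodal $G$ about $0$, whatever its covariance.
\item In all cases, $\epsilon_0\le\epsilon_*+k^{-2}$.
\end{enumerate}
The dimension is $O(M)$ and depends only on $H$. The construction takes time $2^{O(M/k)}$ times a polynomial in $M$, $\kappa$ and the length of $\tau$.
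\end{proposition}

The first coordinate of $F$ forces a near-optimal transport to split each ray of $G$ among $k$ groups of atoms. The other coordinates reward choosing atoms from these groups that together describe a proper coloring. Thus an instance of size about $2^{O(M/k)}$ encodes $H$ at accuracy of order $k^{-2}$, matching Lemma~\ref{lem:sandwich}.

To move the hard instances away from the feasibility threshold, we use the condition
\begin{equation}\label{eq:ND}
\sup\{\rho_g(T\zeta):\E\zeta^2\le1\}>\rho_g(T).
\end{equation}
It holds for $\mathrm{VaR}_\alpha$, $\mathrm{RVaR}_{\alpha,\alpha'}$ and $\mathrm{ES}_\alpha$ whenever $\alpha>5/6$. Indeed, let $\zeta=q^{-1/2}$ with probability $q$ and $\zeta=0$ otherwise. For $q$ near $1$ and $u>5/6$, the $u$-quantile of $T\zeta$ is $q^{-1/2}(1-2(1-u)/q)^{1/\kappa}$, whose derivative in $q$ is negative at $q=1$.

\begin{theorem}\label{th:lower}
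Let $\kappa<\infty$ and $g\in\mathcal G_2$.
\begin{enumerate}[(i)]
\item Under Gap-ETH, there is an absolute constant $c_0>0$ such that
\[
\chi_{\kappa,g}(\eta)\ge\frac{c_0}{\kappa\sqrt\eta},\qquad\eta\in(0,1).
\]
Hence $\chi_{\kappa,g}(\eta)=\Theta(\eta^{-1/2})$ for fixed $\kappa$.
\item Under Gap-ETH and \eqref{eq:ND}, there is $c=c(\kappa,g)>0$ such that the exponent is at least $c/\sqrt\eta$ even for algorithms that need only handle instances with $\epsilon\ge\epsilon_0+cA_F$.
\item Deciding whether $\mathcal M_\epsilon^\kappa(\mu,\Sigma)$ is nonempty is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm returns $\eta$-accurate bounds in time polynomial in $L$ and $1/\eta$. Both statements also hold for $\kappa=d$.
\end{enumerate}
\end{theorem}

The matrix $\Sigma$ in our construction is singular, but this is inessential. Adding $\Delta I/(2d)$ to $\Sigma$ and $\Delta/2$ to $\epsilon_*$ preserves the three conclusions of Proposition~\ref{prop:red} with gap $\Delta/2$, since independent noise can be added to $Z$.

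\section{Conclusion}\label{sec:concl}

Moment, shape and Wasserstein information can be combined for any number of assets when the reference has finite support. The two shape restrictions have different costs. Under symmetry, concave piecewise linear distortions have an exact reformulation of polynomial size, and every distortion in $\mathcal G_2$ can be approximated with an exponent independent of the tolerance. Adding unimodality with a fixed index gives an exponent of order $\eta^{-1/2}$, which no algorithm improves if Gap-ETH holds.

Our upper and lower bounds differ by a factor of order $\sqrt\kappa$ in their dependence on the index. We also leave open the complexity under the weaker requirement that each portfolio loss, taken separately, be unimodal.

\appendix

\section{Proofs of the results in Section~\ref{sec:sym}}\label{app:sym}

\subsection{Proof of Lemma~\ref{lem:finite}}
\begin{proof}
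Let $Z$ be admissible. On a common probability space, take $Y$ attaining $C(\widetilde TZ)$ and $\Gamma$ attaining \eqref{eq:HL} for $\widetilde Tw^\top Z$. Given $Z$, draw a pattern $\mathbf s$ with independent entries. Its $j$th entry has the conditional distribution of the indices of $(Y,\Gamma)$ given $Z$ and $\widetilde T=t_j$. Set
\[
\theta_s=\PP(\mathbf s=s),\qquad z_s=\E[Z;\mathbf s=s],\qquad P_s=\E[ZZ^\top;\mathbf s=s].
\]
Since $\widetilde T$ and $Z$ are independent, this family belongs to $\mathcal K$, and
\begin{equation}\label{eq:two}
\E\langle\widetilde TZ,Y\rangle=\sum_s\langle a_s,z_s\rangle,\qquad
\E[\Gamma\widetilde Tw^\top Z]=\sum_sc_sw^\top z_s .
\end{equation}

Conversely, take an optimal point of \eqref{eq:primal}. The weights $\theta_s$ sum to one, and $z_s=0$ if $\theta_s=0$. Draw $\mathbf s$ with these weights and set $Z=z_{\mathbf s}/\theta_{\mathbf s}+W$. Here $W$ is an independent centered Gaussian vector with covariance $\Sigma_\kappa-\sum_{\theta_s>0}z_sz_s^\top/\theta_s$, which is positive semidefinite by \eqref{eq:K1}. Draw $\widetilde T$ independently. On $\{\widetilde T=t_j\}$, read $Y$ and $\Gamma$ from the $j$th entry of $\mathbf s$. They have the required distributions, $\E ZZ^\top=\Sigma_\kappa$, and \eqref{eq:two} holds. This proves the first assertion, including attainment.

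Attach multipliers $\lambda$, $\Lambda$, $\phi$ and $\psi$ to the constraint involving $D$, the covariance constraint, and the two families of equations. The Lagrangian is bounded above over the positive semidefinite blocks exactly when the constraints in \eqref{eq:dual} hold; the sign of the off-diagonal blocks is immaterial. Program \eqref{eq:dual} is strictly feasible: take $\lambda=1$, $\Lambda=I$, $\psi=0$ and all $\phi_i$ large. A strictly feasible conic program has the same value as its dual \citep{BN01}. This includes the case where \eqref{eq:primal} is infeasible and both values are $-\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sym}}
\begin{proof}
Apply Lemma~\ref{lem:finite} to \eqref{eq:V} with $\widetilde T=S$. Program \eqref{eq:primal} is feasible exactly when $D_\epsilon\le\max_{\mathcal K}\sum_s\langle a_s,z_s\rangle$, which gives $\epsilon_0$. The constraints in \eqref{eq:dual} are jointly linear in $w$ and the multipliers.
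\end{proof}

\section{Proofs of the results in Section~\ref{sec:uni}}\label{app:uni}

\subsection{Proof of Lemma~\ref{lem:sandwich}}
\begin{proof}
Jensen's inequality gives $T_k\le_{cx}T$. For the other relation, symmetry reduces the claim to a comparison of the upper integrated quantiles of $R$ and $R_k$. With $p=1+1/\kappa\in(1,2]$, the first is $u\mapsto(1-u^p)/p$, and the second is its linear interpolant at the nodes $u_j$. Fix $u\in(0,1)$ in $[a,b]=[u_{j-1},u_j]$, and let $\xi\in\{a,b\}$ be random with mean $u$. We must show that
\begin{equation}\label{eq:chord}
\E\xi^p-u^p\le\delta_k(1-u^p).
\end{equation}
Concavity gives $\xi^{p-1}\le u^{p-1}+(p-1)u^{p-2}(\xi-u)$. Multiplying by $\xi$ and taking expectations yields
\[
\E\xi^p-u^p\le(p-1)u^{p-2}(u-a)(b-u).
\]
By the inequality between arithmetic and geometric means,
\begin{align*}
(u-a)(b-u)&=u(1-u)[b(1-a)+a(1-b)]-u^2(1-a)(1-b)-(1-u)^2ab\\
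&\le u(1-u)\bigl(\sqrt{b(1-a)}-\sqrt{a(1-b)}\bigr)^2 .
\end{align*}
With $n_j^2=j^2+(k-j)^2\ge k^2/2$, the difference of square roots equals $k/(n_{j-1}n_j)\le2/k$. Also $pu^{p-1}(1-u)\le1-u^p$ and $(p-1)/p=1/(\kappa+1)$. These bounds prove \eqref{eq:chord}.

If $T'\le_{cx}T''$, there is a coupling with $\E[T''\mid T']=T'$ \citep{Str65}. Given a coupling of $(T',Z)$ with $Y$, draw $T''$ from this kernel, conditionally independently of $(Z,Y)$ given $T'$. Then $T''$ is independent of $Z$ and $\E\langle T''Z,Y\rangle=\E\langle T'Z,Y\rangle$. Hence $C(T'Z)\le C(T''Z)$. The same argument applies to \eqref{eq:HL}. Positive homogeneity completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:concave}}
\begin{proof}
If $C(TZ)\ge D_\epsilon$, then $C(T_kZ)\ge(1-\delta_k)D_\epsilon$. Conversely, the latter inequality implies $C(TZ)\ge(1-\delta_k)D_\epsilon\ge D_{\epsilon+\delta_kA_F}$. The covariance constraint on $Z$ is the same in both problems. Lemmas~\ref{lem:finite} and~\ref{lem:sandwich} therefore give \eqref{eq:c1}.

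Mixtures preserve the shape and the moments. Under mixtures, $d_W^2(\cdot,F)$ is convex and $\rho_g$ is concave. Thus $V$ is concave on $(\epsilon_0,\infty)$. It is also nonnegative there, by taking $\Gamma$ independent in \eqref{eq:HL}. For $\epsilon'>\epsilon>\epsilon_0$, it follows that
\[
V(\epsilon')\le\frac{\epsilon'-\epsilon_0}{\epsilon-\epsilon_0}V(\epsilon).
\]
Taking $\epsilon'=\epsilon+\delta_kA_F$ proves \eqref{eq:c2}.
\end{proof}

\subsection{Stability of the risk}

Let $\mathcal P$ be the set of distributions on $\R$ with second moment at most one. It is compact for the $1$-Wasserstein distance $d_1$. For $\nu\in\mathcal P$, put $\Psi(\nu)=\rho_g(T\zeta)$ with $\zeta\sim\nu$. Call an instance \emph{normalized} if $1\le A_F\le4$ and $1/4\le w^\top\Sigma_\kappa w\le1$.

\begin{lemma}\label{lem:stab}
Let $g\in\mathcal G_2$. The function $\Psi$ is bounded, and it is continuous if $\kappa<\infty$. For every $\kappa\le\infty$ and $\eta>0$, all sufficiently small $h>0$ have the following property, uniformly over normalized instances. If
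\[
\E ZZ^\top\preceq\Sigma_\kappa,\qquad\nu'\in\mathcal P,\qquad d_1(\law(w^\top Z),\nu')\le3h,
\]
then there is $Z'$ with
\[
\E Z'Z'^\top=\Sigma_\kappa,\qquad C(TZ')\ge C(TZ)-\frac\eta{16},\qquad\rho_g(Tw^\top Z')\ge\Psi(\nu')-\frac\eta{16}.
\]
\end{lemma}

\begin{proof}
Put $\bar g(t)=[g(t)+g(1-t)-g(1)]/2$. If $\xi$ is symmetric about zero with survival function $H_\xi$, then
\[
\rho_g(\xi)=2\int_0^\infty\bar g(H_\xi(x))\,dx,
\]
as in \citet[Proposition~3.1]{LZZ26}. Since $g_*\le g\le g^*$, there is a nonnegative $\varphi\in L^2(0,1)$ with $|\bar g(t)|\le\int_0^t\varphi$. Write $\varphi_t=\|\varphi\one_{(0,t)}\|$, so that $\varphi_t\to0$ as $t\downarrow0$. The length of $\{x>0:H_\xi(x)>u\}$ is the positive part of the $(1-u)$-quantile of $\xi$. Fubini's theorem and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:tail}
\int_{\{x>0:\,H_\xi(x)\le t\}}|\bar g(H_\xi(x))|\,dx\le\varphi_t\|\xi\| .
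\end{equation}
In particular, $|\Psi|\le2\|\varphi\|$.

\emph{The case $\kappa<\infty$.} For $x>0$,
\[
H_{T\zeta}(x)=\tfrac12\,\E\bigl(1-(x/|\zeta|)^\kappa\bigr)_+ .
\]
This is continuous in $\law(\zeta)$ and strictly decreasing in $x$ while it is positive. The function $\bar g$ is bounded, is continuous at zero, and has countably many discontinuities. Along a convergent sequence in $\mathcal P$, the integrands $\bar g(H_{T\zeta}(x))$ thus converge for all but countably many $x$. Bounded convergence on $(0,K)$ and \eqref{eq:tail} with $t=K^{-2}$ show that $\Psi$ is continuous, hence uniformly continuous.

Add to $Z$ an independent centered vector that has the missing covariance and vanishes with probability close to one. This does not decrease $C(TZ)$, and it changes $\law(w^\top Z)$ arbitrarily little in $d_1$. The assertion follows.

\emph{The case $\kappa=\infty$.} Let $q$ and $q'$ be the quantile functions of $|w^\top Z|$ and $|\zeta'|$, where $\zeta'\sim\nu'$. Write $|w^\top Z|=q(U')$ with $U'$ uniform. Fix $t\in(0,1)$ and define
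\[
q''=q'\ \text{ on }(0,1-t],\qquad q''=\max\{q,q'(1-t)\}\ \text{ on }(1-t,1).
\]
Both $q$ and $q'$ are at most $t^{-1/2}$ on $(0,1-t]$. Hence $|q''-q|\le\min\{|q'-q|,t^{-1/2}\}$, and $\|q''-q\|\le e:=(3h/\sqrt t)^{1/2}$. Set
\[
\widehat Z=\frac1{1+3e}\Bigl(Z+\frac{\Sigma w}{\sigma_w^2}\sgn(w^\top Z)\,(q''-q)(U')\Bigr).
\]
Then $|w^\top\widehat Z|=q''(U')/(1+3e)$. Using $\sigma_w\ge1/2$, $\tr\Sigma\le4$ and $|x^\top\Sigma w|\le\sigma_w(x^\top\Sigma x)^{1/2}$, we obtain
\[
\E\widehat Z\widehat Z^\top\preceq\Bigl(\frac{1+2e}{1+3e}\Bigr)^2\Sigma,\qquad\|\widehat Z-Z\|\le10e .
\]
For $0<t'<t$, let $\Sigma'=\Sigma-\E[\widehat Z\widehat Z^\top;U'\le1-t']$. The number $w^\top\Sigma'w$ is bounded away from zero as $t'\downarrow0$. Take an independent centered $W$ with covariance $\Sigma'$ and $|w^\top W|$ constant. It can be formed as a fair sign times $\Sigma'w/(w^\top\Sigma'w)^{1/2}$, plus a Gaussian vector with the remaining covariance. Put
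\[
Z'=\widehat Z\,\one_{\{U'\le1-t'\}}+\frac W{\sqrt{t'}}\,\one_{\{U'>1-t'\}} .
\]
Then $\E Z'Z'^\top=\Sigma$. Since $\|Y\|\le2$ and $W$ is independent and centered, $C(SZ')\ge C(SZ)-21e$ for small $t'$.

For small $t'$, the quantile function of $|w^\top Z'|$ also equals $q'/(1+3e)$ on $(0,1-t]$. At each $x>0$, the survival functions of $Sw^\top Z'$ and $S\zeta'/(1+3e)$ are therefore either equal or both at most $t$. By \eqref{eq:tail},
\[
\rho_g(Sw^\top Z')\ge\frac{\Psi(\nu')}{1+3e}-4\varphi_t\ge\Psi(\nu')-6e\|\varphi\|-4\varphi_t .
\]
Choose first $t$ and then $h$ small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}
\begin{proof}
We may assume that $\eta$ is rational and $0\le\epsilon\le A_F$. The case $\Sigma=0$ is trivial. If $\Sigma\ne0$ and $\sigma_w=0$, run the algorithm below for a portfolio of positive variance and replace a finite output by zero. Otherwise, rescale by powers of two to normalize the instance.

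\emph{Data independent of the instance.} Choose a rational $h\le\eta/16$ as in Lemma~\ref{lem:stab}. Choose a finite $h$-net $\mathcal N\subset\mathcal P$ of distributions with finitely many rational atoms and rational weights. For each $\nu\in\mathcal N$, fix a rational $v_\nu$ with
\[
0\le v_\nu-\sup\{\Psi(\nu'):\nu'\in\mathcal P,\ d_1(\nu',\nu)\le h\}\le\eta/16 .
\]
If $\kappa=\infty$, take $\widetilde T=S$. Otherwise, take the least $k\ge2$ with $\delta_k\le\eta/4$. Obtain $\widetilde T$ from $T_k$ by rounding the values of $R_k$ down to rationals, with relative error at most $\eta/4$. In both cases,
\[
(1-\eta/2)\,T\le_{cx}\widetilde T\le_{cx}T .
\]
The number $n$ of values of $\widetilde T$ is $2$ if $\kappa=\infty$ and $O(1+(\kappa\eta)^{-1/2})$ otherwise.

\emph{The algorithm.} For $\nu=\sum_{l=1}^mr_l\delta_{x_l}\in\mathcal N$, use patterns $s=(i_1,\dots,i_n,l(s))\in[N]^n\times[m]$. Impose \eqref{eq:K1} and $\sum_{s:\,l(s)=l}\theta_s=r_l$ for each $l$. Let $f_\nu$ be the maximum, under these constraints, of the concave function
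\[
\min\Bigl\{\sum_s\langle a_s,z_s\rangle-(1-\eta/2)D_\epsilon,\ \ h-\sum_s|w^\top z_s-\theta_sx_{l(s)}|\Bigr\}.
\]
Compute $f_\nu$ to within $h/2$, and accept $\nu$ if the computed value is at least $-h/2$. Return the largest $v_\nu$ among the accepted $\nu$, or $-\infty$ if there is none. Call the output $v$.

\emph{Validity.} Let $Z$ be admissible in \eqref{eq:V}. There are $\nu\in\mathcal N$ and $\zeta\sim\nu$ with $\E|w^\top Z-\zeta|\le h$. Draw $i_1,\dots,i_n$ as in the proof of Lemma~\ref{lem:finite}, and let $l$ be the index of $\zeta$. Since $C(\widetilde TZ)\ge(1-\eta/2)D_\epsilon$, the resulting point and Jensen's inequality show that $f_\nu\ge0$. Thus $v\ge v_\nu\ge\rho_g(Tw^\top Z)$, which gives $v\ge V(\epsilon)$.

\emph{Accuracy.} If $\nu$ is accepted, then $f_\nu\ge-h$. From a maximizer, let $Z=z_s/\theta_s$ with probability $\theta_s$. Then
\[
\E ZZ^\top\preceq\Sigma_\kappa,\qquad d_1(\law(w^\top Z),\nu)\le2h,\qquad C(TZ)\ge(1-\eta/2)D_\epsilon-h .
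\]
Apply Lemma~\ref{lem:stab} to any $\nu'$ within $h$ of $\nu$. The resulting vector satisfies
\[
d_W^2(\law(TZ'),F)=A_F-2C(TZ')\le\epsilon+\eta A_F/2+\eta/4\le\epsilon+\eta A_F .
\]
Hence $v_\nu\le V(\epsilon+\eta A_F)+\eta/8$. Since $\sigma_w^2\ge1/12$, the output is $\eta$-accurate.

\emph{Running time.} Restrict $z_s$ and $P_s$ to the range of $\Sigma$. Each feasible set is bounded, and its relative interior contains the point
\[
\theta_s=r_{l(s)}\prod_jp_{i_j},\qquad z_s=0,\qquad P_s=\theta_s\Sigma_\kappa/2 .
\]
Within the affine hull, there are inner and outer balls around this point whose radii have polynomial bit length. The ellipsoid method \citep{GLS88} therefore computes each $f_\nu$ in time polynomial in $mN^n$ and $L$, with an absolute degree. The net and its supports do not depend on the instance, so the total time is $O(L^{C n})$ for an absolute constant $C$.
\end{proof}

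\section{Proofs of the results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{A vector encoding of colorings}

As in \citet{AB22}, we encode a graph problem by selecting one vector from each of $k$ sets so that the sum is long. Here the distribution of each selected vector and the covariance of the sum must also be known without knowing a coloring. We achieve this by writing a randomly permuted coloring as the difference of two uniformly random labelings. This kind of masking comes from zero-knowledge proofs \citep{GMW91}; \citet{FK98} used a related idea for hardness of approximation.

For $a\in\mathbb Z_3$, let $e_a\in\R^3$ be the corresponding unit vector minus $(\frac13,\frac13,\frac13)$. Then $|e_a|^2=2/3$ and $|e_a-e_b|^2=2$ for $a\ne b$. Let $\Pi$ be the orthogonal projection onto their span.

Orient the edges of $H$ arbitrarily. Take one copy of $\R^3$ for each edge $uv$, and one for each pair $(v,s)$ of a vertex and a side $s\in\{1,2\}$. Superscripts indicate the copy. For a vertex $v$ of degree $d_v$, choose a rational $\alpha_v>0$ with $1\le\alpha_v^2d_v\le2$.

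Split the edges into $k/2$ nonempty groups, each of size at most $4M/k$. Index the pairs of a group and a side as $(E_j,s_j)$, $j\in[k]$. Let $\mathcal X_j$ be the set of vectors
\[
\sum_{uv\in E_j}\Bigl((-1)^{s_j}e^{uv}_{x_u-x_v}+\alpha_ue^{u,s_j}_{x_u}+\alpha_ve^{v,s_j}_{x_v}\Bigr),
\]
where $x$ ranges over the $\mathbb Z_3$-labelings of the endpoints of $E_j$. Distinct labelings give distinct vectors, and $|\mathcal X_j|\le3^{8M/k}$. Let $\Sigma_H$ be block diagonal, with block $\Pi$ for each edge and $\alpha_v^2d_v^2\Pi/3$ for each $(v,s)$. Its trace is
\[
B=2M+\tfrac43\sum_v\alpha_v^2d_v^2\le8M .
\]

\begin{lemma}\label{lem:gadget}
\begin{enumerate}[(i)]
\item If $\iota(H)=0$, there are jointly distributed $\xi_j$, each uniform on $\mathcal X_j$, such that $\Xi=\sum_j\xi_j$ satisfies $\E\Xi\Xi^\top=\Sigma_H$.
\item If $\xi_j\in\conv\mathcal X_j$ for all $j$, then $|\sum_j\xi_j|^2\le B-\iota(H)M$.
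\item If $\xi_j\in\conv(\pm\mathcal X_j)$ and $c_j\in\R$ for all $j$, then $|\sum_jc_j\xi_j|^2\le(16M/k)\sum_jc_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c$ be a proper coloring composed with a uniformly random permutation of $\mathbb Z_3$. Let $x^1$ be an independent uniform labeling of all vertices, and put $x^2=x^1+c$. Both labelings are uniform. Define $\xi_j$ from $x^{s_j}$. The components of $\Xi$ are
\[
\alpha_vd_v\,e_{x_v^s}\ \text{ at }(v,s),\qquad e_{x_u^2-x_v^2}-e_{x_u^1-x_v^1}\ \text{ at }uv .
\]
Given $c$, the linear forms $x_v^1$ and $x_u^1-x_v^1$, indexed by the vertices and edges, are uniform and pairwise independent. Since $\sum_ae_a=0$, components belonging to different vertices or edges are centered and uncorrelated. The pair $(x_v^1,x_v^2)$ is uniform on $\mathbb Z_3^2$. This gives the two vertex blocks and a zero block between them. The pair $(x_u^1-x_v^1,x_u^2-x_v^2)$ is uniform on pairs of distinct elements, which gives the edge block $\Pi$.

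(ii) By convexity, assume $\xi_j\in\mathcal X_j$. Each edge then assigns a label to each of its endpoints on each side. For fixed $(v,s)$, let $n_a$ count the incident edges that assign $a$ to $v$. The component at $(v,s)$ has squared norm
\[
\alpha_v^2\Bigl(\sum_an_a^2-\frac{d_v^2}3\Bigr)\le\frac23\alpha_v^2d_v^2-\bigl(d_v-\max_an_a\bigr).
\]
Let $x_v^s$ be a most frequent label, and color $v$ by $x_v^2-x_v^1$. Each edge component has squared norm $0$ or $2$. For a monochromatic edge, either one of its four labels differs from the chosen most frequent label, or its edge component vanishes. In either case that edge contributes at least one to the deficit from $B$.

(iii) By convexity and a change of signs, assume $\xi_j\in\mathcal X_j$. An edge component is a sum of two terms, and the component at $(v,s)$ is a sum of $d_v$ terms. By the Cauchy--Schwarz inequality, each term coming from $\xi_j$ contributes at most $\frac43c_j^2$. There are $3|E_j|\le12M/k$ such terms.
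\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}
\begin{proof}
\emph{Construction.} For $l,j\in[k]$, set
\[
r_l=1-\frac{k+1-l}{2\kappa k},\qquad J=\sum_{l=1}^k\one_{\{R>r_l\}},\qquad\omega_j=\E[R;J=j].
\]
The density of $R$ is $\kappa r^{\kappa-1}\le\kappa$, and $r^\kappa\ge1/2$ on $[r_1,1]$. Hence $1/(4k)\le\omega_j\le1/(2k)$. Put $\vartheta=1/(8\kappa)$ and choose a rational $\beta>0$ with
\begin{equation}\label{eq:beta}
\frac{\tau\vartheta^2}{10^5}\le\beta^2Mk^2\le\frac{\tau\vartheta^2}{3\cdot10^4}.
\end{equation}
Let each $\xi_j$ be uniform on $\mathcal X_j$, the family being independent of $(S,R)$. Put $\xi_0=0$ and $\omega_0=1$. The reference $F$ is the distribution of
\begin{equation}\label{eq:Y}
Y=S\Bigl(1+\frac{\vartheta J}k,\ \frac{\beta\xi_J}{\omega_J}\Bigr).
\end{equation}
It does not depend on the joint distribution of the $\xi_j$. Define
\[
b_*=\E\Bigl[R\Bigl(1+\frac{\vartheta J}k\Bigr)\Bigr]\in\Bigl[\frac12,\frac98\Bigr],\qquad
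\Sigma=\frac{\diag(b_*^2,\beta^2\Sigma_H)}{m_\kappa},\qquad
\epsilon_*=\E|Y|^2-\frac{b_*^2+\beta^2B}{m_\kappa}.
\]
All data are rational and can be written down in the stated time. By Lemma~\ref{lem:gadget}(iii) and \eqref{eq:beta},
\[
A_F\le4(9/8)^2+256\beta^2Mk+24\beta^2M\le6 .
\]

Every coupling of $TZ$ and $Y$ extends to a joint distribution of $(S,R,Z,Y)$ in which $S$, $R$ and $Z$ are independent. With $b=\E[TY\mid Z]$, completing the square gives
\begin{equation}\label{eq:square}
\E|TZ-Y|^2=\E|Y|^2-\frac{\E|b|^2}{m_\kappa}+m_\kappa\E\Bigl|Z-\frac b{m_\kappa}\Bigr|^2 .
\end{equation}

\emph{Parts (i) and (iii).} If $\iota(H)=0$, use the vectors of Lemma~\ref{lem:gadget}(i) in \eqref{eq:Y} and take $Z=(b_*,\beta\Xi)/m_\kappa$. Then $\E ZZ^\top=\Sigma_\kappa$ and $b=m_\kappa Z$, so the cost is $\epsilon_*$. For arbitrary $H$, replace $\Xi$ by an independent centered Gaussian vector with covariance $\Sigma_H$. Since $\E\xi_j=0$, we now have $b=(b_*,0)$. The cost is $\epsilon_*+2\beta^2B/m_\kappa\le\epsilon_*+k^{-2}$.

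\emph{Part (ii).} Consider any coupling. By \eqref{eq:square}, it suffices to prove
\begin{equation}\label{eq:goal}
\E|b|^2\le b_*^2+\beta^2B-\Delta .
\end{equation}
Write $Y=S'(1+\vartheta J'/k,\beta\xi'/\omega_{J'})$, where $J'$ has the same distribution as $J$. Let $\varsigma$ be the product of $SS'$ and the sign of the first coordinate of $b$. Write $\E_Z$ and $\PP_Z$ for conditioning on $Z$. Then $|b|^2=b_0^2+\beta^2|b_1|^2$, where
\[
b_0=\E_Z\Bigl[\varsigma R\Bigl(1+\frac{\vartheta J'}k\Bigr)\Bigr]\ge0,\qquad
b_1=\sum_{j=1}^k\frac{\E_Z[\varsigma R\xi';J'=j]}{\omega_j}.
\]
We measure how far the coupling is from having $J'=J$ and $\varsigma=1$. Let $A_l$ be the event that exactly one of $J'\ge l$ and $J\ge l$ holds, and set
\[
q_l=\PP_Z(A_l),\qquad q_{k+1}=0,\qquad Q=\frac1k\sum_{l=1}^kq_l^2,\qquad f=\E_Z[R;\varsigma=-1].
\]

\emph{The first coordinate.} Put $b'=\E_Z[R(1+\vartheta J'/k)]\ge1/2$. Since $0\le b_0\le b'-2f$, we have $b_0^2\le b'(b'-2f)\le b'^2-f$. Independence of $R$ and $Z$ gives
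\[
b'-b_*=\frac\vartheta k\sum_{l=1}^k\E_Z\bigl[R(\one_{\{J'\ge l\}}-\one_{\{J\ge l\}})\bigr],
\]
so $(b'-b_*)^2\le\vartheta^2Q$. Each difference of indicators has unconditional mean zero, and $\{J\ge l\}=\{R>r_l\}$. We may therefore subtract $r_l$ from $R$ to obtain
\[
\E[b'-b_*]=-\frac\vartheta k\sum_{l=1}^k\E\bigl[|R-r_l|;A_l\bigr].
\]
Because $\PP_Z(|R-r_l|\le x)\le2\kappa x$,
\[
\E_Z\bigl[|R-r_l|;A_l\bigr]\ge\int_0^\infty(q_l-2\kappa x)_+\,dx=\frac{q_l^2}{4\kappa}=2\vartheta q_l^2 .
\]
Thus $\E[b'-b_*]\le-2\vartheta^2\E Q$. Expanding $b'^2$ around $b_*$ and using $b_*\ge1/2$ yields
\begin{equation}\label{eq:first}
\E b_0^2\le b_*^2-\vartheta^2\E Q-\E f\le b_*^2-\vartheta^2\E[Q+f].
\end{equation}

\emph{The other coordinates.} On $\{J\ge1\}$, let $\xi''=\xi'$ if $J'=J$, and let $\xi''$ be a fixed element of $\mathcal X_J$ otherwise. Put
\[
\overline\Xi=\sum_{j=1}^k\frac{\E_Z[R\xi'';J=j]}{\omega_j}.
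\]
Since $\E_Z[R;J=j]=\omega_j$, the $j$th term lies in $\conv\mathcal X_j$. Lemma~\ref{lem:gadget}(ii) gives $|\overline\Xi|^2\le B-\tau M$.

The integrands in the $j$th terms of $b_1$ and $\overline\Xi$ can differ only in two situations. Either exactly one of $J$ and $J'$ equals $j$, which implies $A_j\cup A_{j+1}$, or $J=J'=j$ and $\varsigma=-1$. The difference of these terms therefore lies in $c_j\conv(\pm\mathcal X_j)$, where
\[
c_j=4k(q_j+q_{j+1}+2f_j),\qquad f_j=\E_Z[R;\varsigma=-1,J=j]\le\frac1{2k}.
\]
As $\sum_jf_j\le f$,
\[
\sum_jc_j^2\le48k^2\Bigl(2kQ+\frac{2f}k\Bigr)\le96k^3(Q+f).
\]
Lemma~\ref{lem:gadget}(iii) now gives $|b_1-\overline\Xi|^2\le1536Mk^2(Q+f)$. Apply $|x+y|^2\le(1+t)|x|^2+(1+1/t)|y|^2$ with $t=\tau/16$. Since $B\le8M$ and $17\cdot1536<3\cdot10^4$,
\begin{equation}\label{eq:second}
|b_1|^2\le B-\frac{\tau M}2+\frac{3\cdot10^4Mk^2}\tau(Q+f).
\end{equation}

By the upper bound in \eqref{eq:beta}, the last term of \eqref{eq:second}, multiplied by $\beta^2$, is absorbed by the last term of \eqref{eq:first}. Hence
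\[
\E|b|^2\le b_*^2+\beta^2B-\beta^2\tau M/2 .
\]
The lower bound in \eqref{eq:beta} gives $\beta^2\tau M/2\ge\tau^2\vartheta^2/(2\cdot10^5k^2)\ge\Delta$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Consider the instance of Proposition~\ref{prop:red} at budget $\epsilon_*$, with any $w$. If $\eta\le\Delta/7$, an $\eta$-accurate bound is finite when $\iota(H)=0$ and equals $-\infty$ when $\iota(H)\ge\tau$.

(i) Take $c_1$ and $\tau$ from \eqref{eq:gapeth}, and let $k$ be the largest even integer with $\eta\le\Delta/7$. If there is no such $k\ge2$, the claim follows from $\chi_{\kappa,g}\ge1$ for small $c_0$. Otherwise $k\ge c_2/(\kappa\sqrt\eta)$, where $c_2>0$ depends only on $\tau$. An algorithm with running time $O(L^a)$, $a\ge1$, distinguishes the two cases for $M\ge k/2$ in time $2^{c_3aM/k}$ times a polynomial in $M$, where $c_3$ is absolute. By \eqref{eq:gapeth}, $a\ge c_1k/c_3$. The matching upper bound is Theorem~\ref{th:general}.

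(ii) By \eqref{eq:ND}, choose $\lambda\in(0,1)$ with $\lambda<\max_{\mathcal P}\Psi-\rho_g(T)$. By Lemma~\ref{lem:stab}, the function
\[
\nu\mapsto\Psi(\nu)+\lambda\int|x|\,d\nu(x)
\]
has a maximizer $\nu^\circ\in\mathcal P$. Put $c^\circ=\int|x|\,d\nu^\circ(x)$. Then $c^\circ<1$. Otherwise $|x|=1$ almost surely under $\nu^\circ$, and the maximum would be $\rho_g(T)+\lambda<\max_{\mathcal P}\Psi$.

Append one coordinate to the instance. The reference becomes $F\otimes\law(S)$, the covariance becomes $\diag(\Sigma,m_\kappa)$, and $w$ is the last unit vector. Now $A_F\le8$ and $\sigma_w\le1$. Define
\[
\ell(c)=1+m_\kappa-2c\,\E R,\qquad\epsilon^\circ=\epsilon_*+\ell(c^\circ).
\]
The last coordinate of any candidate is $T\zeta$ with $\E\zeta^2=1$, and its transport cost is at least $\ell(\E|\zeta|)$. Conversely, let $(TZ,Y)$ be a coupling for the original instance. Take an independent $\zeta\ge0$ with $\E\zeta^2=1$ and another independent fair sign $S''$. Then $T(Z,S''\zeta)$ has the new covariance and $(Y,SS'')$ has the new reference distribution. The additional cost is exactly $\ell(\E\zeta)$. We draw three conclusions.

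First, take $\zeta=1$. Proposition~\ref{prop:red}(iii) and $\E R\ge1/2$ show that the new feasibility threshold is at most $\epsilon^\circ+k^{-2}-(1-c^\circ)$. For large $k$, every $\epsilon\ge\epsilon^\circ$ therefore satisfies $\epsilon\ge\epsilon_0+(1-c^\circ)A_F/16$.

Second, distributions with second moment exactly one are dense in $\mathcal P$. If $\iota(H)=0$, continuity of $\Psi$ gives $V(\epsilon)\ge\Psi(\nu^\circ)$ for every $\epsilon>\epsilon^\circ$.

Third, if $\iota(H)\ge\tau$, the original coordinates cost at least $\epsilon_*+\Delta$. At budget $\epsilon^\circ+\Delta/2$, every candidate thus has $\E|\zeta|\ge c^\circ+\Delta/4$. The choice of $\nu^\circ$ gives
\[
V(\epsilon^\circ+\Delta/2)\le\Psi(\nu^\circ)-\lambda\Delta/4 .
\]

Choose a rational $\epsilon\in(\epsilon^\circ,\epsilon^\circ+\Delta/4]$. If $\eta\le\lambda\Delta/32$, an $\eta$-accurate bound distinguishes the two cases by comparison with a rational number close to $\Psi(\nu^\circ)-\lambda\Delta/8$. This number and $\epsilon-\epsilon_*$ can be fixed independently of $H$. The argument of part (i) now gives the exponent $c/\sqrt\eta$ for small $\eta$. Decreasing $c$ covers the remaining $\eta$ and ensures $c\le(1-c^\circ)/16$.

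(iii) Take $k=2M$ and $\tau=1/M$. Every graph satisfies $\iota(H)=0$ or $\iota(H)\ge\tau$. The construction time and $1/\Delta$ are polynomial in $M$ and $\kappa$, so both claims follow from the NP-completeness of coloring with three colors. Since $d=O(M)$ does not depend on $\kappa$, we may also take $\kappa=d$.
\end{proof}

\end{document}
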